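# "Mean field plus one Gaussian": large risks of long portfolios of fat-tailed assets with arbitrary nonnegative correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the high quantiles of the loss of a long portfolio whose assets are nondecreasing functions of nonnegatively correlated Gaussian variables. They solve a deterministic problem: maximize the mean loss under a shift of the Gaussian variables, plus one Gaussian term carrying the nonlinear part of the variance. As the tail probability tends to zero, the formula is exact up to factors $1+o(1)$ in the loss and in the logarithm of that probability, **uniformly in the number of assets, the weights and the correlation matrix**. The marginals may differ, provided they lie between two suitable fixed envelopes. Stretched-exponential and lognormal laws are covered.

For a common non-normal marginal of finite variance, we find the exact domain of validity. The formula holds if and only if the loss tail has all moments, has no exponential moment, and eventually dominates every Gaussian tail. For modified Weibull assets with exponents in a compact subset of $(0,1)$, Value-at-Risk and expected shortfall are then uniformly equivalent to the same convex function of the weights. The formula can fail with short positions or negative correlations.

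## Contents

1. Introduction
2. The Gaussian mapping and the class of marginals
3. The tail of the portfolio loss
4. Portfolio optimization for correlated Weibull assets
5. Tests of the hypotheses
6. Conclusion

Appendices A–E contain the proofs of the two theorems.

## 1 Introduction

A portfolio can lose a large amount through many small losses, through the crash of one asset, or through the joint fall of a sector or of the whole market. A theory of large risks must say which combination of these events is the most likely at a given confidence level.

Sornette, Simonetti and Andersen [1999] proposed a model in which this question has a precise meaning. Each return is mapped onto a normal variable, and these variables are taken to be jointly Gaussian with a "nonlinear covariance matrix" $V$. This is now called a Gaussian copula. For Weibull marginals, they expressed the cumulants of a portfolio by Feynman diagrams, and they studied its extreme tail for uncorrelated assets. Correlated assets with different exponents come first in their list of open problems. For stretched-exponential tails the cumulant series diverges, even for one asset, so it cannot simply be summed to obtain the large risks.

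Later work falls into four groups.

* **A fixed portfolio, with the loss tending to infinity.** Tail asymptotics were obtained by Malevergne and Sornette [2004] for correlated Weibull assets with a common exponent larger than one, by Asmussen and Rojas-Nandayapa [2008] for lognormal sums, and by Hashorva et al. [2015] for homogeneous functions of a Gaussian vector. These limits do not see the accumulation of small losses in a large portfolio.
* **Many independent terms.** The competition between Gaussian fluctuations and big jumps is understood through the work of Nagaev [1969], Gantert et al. [2014] and Brosset et al. [2022]. Gantert et al. [2026] treat independent vectors of fixed dimension.
* **Powers of a stationary Gaussian process.** Nickelsen and Touchette [2018], Smith [2022] and Valov and Meerson [2025] derived rate functions by the optimal fluctuation method of physics. The last two papers add an instanton to an independent Gaussian background. This is the closest precursor of our formula.
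* **Arbitrary Gaussian polynomials.** The estimates of Latała [2006] and Adamczak and Wolff [2015] are dimension-free, but hold up to constant factors in the exponent.

We prove one formula with the sharp constant for all long portfolios and all correlation matrices with nonnegative entries. It needs no stationarity, decay of correlations, factor structure or invertibility of $V$. The marginals need only satisfy the growth conditions of section 2, which we show to be necessary for a common non-normal marginal of finite variance. We know of no earlier sharp result with this uniformity, even for cubes or exponentials of Gaussian variables.

The proof borrows the entropy-minimizing drift of Föllmer [1985], as developed by Lehec [2013], the Gaussian Hölder inequality of Chen, Dafnis and Paouris [2015], and the association theorem of Pitt [1982]. Its covering argument is in the spirit of nonlinear large deviation theory [Chatterjee and Dembo, 2016; Eldan, 2018]. There, low complexity is a hypothesis. Here we show that fat tails and nonnegative correlations force the spectral bound that is needed. A Gaussian correction to the mean-field answer survives at leading order.

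Section 2 specifies the model, and section 3 states the formula. Section 4 applies it to the choice of weights. Section 5 shows that the hypotheses are needed, and section 6 lists what remains open.

## 2 The Gaussian mapping and the class of marginals

### 2.1 A single asset

Let $Z$ be standard normal, with distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. Any loss can be written in law as $f(Z)$, with $f$ nondecreasing and left-continuous. For a function $\psi$, put $\|\psi\|_2^2=\mathbb E\psi(Z)^2$ and
$$\hat\psi(x)=\mathbb E\psi(Z+x)-\mathbb E\psi(Z).$$
If $\|\psi\|_2<\infty$, then $\hat\psi$ is entire, and its derivatives at $0$ are the Hermite coefficients of $\psi$.

Fix nondecreasing real functions $a\le b$ such that $\|a\|_2<\infty$ and, as $x\to+\infty$,
$$\text{(T1)}\ \ \frac{a(x)}x\to\infty,\qquad \text{(T2)}\ \ \limsup\frac{a(x)}{x^2}=\infty,\qquad \text{(T3)}\ \ \ln b(x)=o(x^2).$$
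Let $\mathcal F$ be the set of nondecreasing functions $f$ with $a\le f\le b$. No smoothness is required, and the laws may have atoms.

For one law, $a=b=f$ and $X=f(Z)$, the conditions have the following meaning.

* (T1): $-\ln\mathbb P(X>t)=o(t^2)$.
* (T2): $\mathbb Ee^{\lambda X}=\infty$ for every $\lambda>0$.
* (T3): $\mathbb EX_+^p<\infty$ for every $p>0$.

### 2.2 Examples

Up to scale, the modified Weibull law of exponent $c$ corresponds to
$$f(y)=\operatorname{sign}(y)|y|^q,\qquad q=2/c,$$
and the lognormal law to $f(y)=e^{sy}$. One class $\mathcal F$ contains all these functions when $c$ ranges over a compact subset of $(0,1)$ and $s$ over a compact subset of $(0,\infty)$. Scale parameters are unrestricted, since they can be absorbed into the weights.

### 2.3 Several assets

Let $V$ be an $N\times N$ correlation matrix, possibly singular. Write $V_{ij}=\langle v_i,v_j\rangle$ with unit vectors $v_i\in\mathbb R^N$. **For any vector $h\in\mathbb R^N$, the symbol $h_i$ denotes $\langle v_i,h\rangle$.**

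If $g$ is a standard Gaussian vector, the variables $g_i$ have covariance $V$. The loss of asset $i$ is $f_i(g_i)$, and the centered loss of the portfolio is
$$S=S(g)=\sum_{i=1}^Nw_i\,[f_i(g_i)-\mathbb Ef_i(Z)].$$
We call the portfolio *admissible* if $f_i\in\mathcal F$, $V_{ij}\ge0$ and $w_i\ge0$ for all $i,j$, and the weights are not all zero.

## 3 The tail of the portfolio loss

### 3.1 Formulation

The Value-at-Risk at confidence level $\Phi(r)$ is
$$Q(r)=\inf\{t:\mathbb P(S>t)\le\bar\Phi(r)\}.$$
Define the *mean field* and the *nonlinear variance* by
$$m(h)=\mathbb ES(g+h)=\sum_iw_i\hat f_i(h_i),\qquad \sigma^2=\operatorname{Var}S-|\nabla m(0)|^2 .$$
Thus $\sigma$ is the $L^2$ distance from $S$ to the linear functions of $g$. Our candidate for $Q(r)$ is
$$\boxed{\,R(r)=\max\{m(h)+\sigma z:\ h\in\mathbb R^N,\ z\in\mathbb R,\ |h|^2+z^2\le r^2\}.\,}\tag{1}$$
Its ingredients are Gaussian integrals in one or two variables.

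### 3.2 Normal marginals

If the $f_i$ are affine, then $\sigma=0$ and $R(r)=r\sqrt{\operatorname{Var}S}=Q(r)$ for $r\ge0$. This is the classical description of risk by the variance.

### 3.3 Uncorrelated assets

As an illustration, take $V=I$, $w_i=1$ and a common Weibull exponent. Trial vectors with one large coordinate $x$ and many small equal ones lead to the expression
$$\max_{x^2+z^2\le r^2}\Big[x^q+z\sqrt{\operatorname{Var}S}\Big].$$
This is the quantile form of the known transition from Gaussian fluctuations to one big jump [Nagaev, 1969; Brosset et al., 2022]. The small coordinates supply only the part $|\nabla m(0)|^2$ of the variance, which is why (1) needs the term $\sigma z$.

### 3.4 Correlated assets

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $r_0$, depending only on $\varepsilon,a,b$, such that every admissible portfolio satisfies, for all $r\ge r_0$,*
$$(1-\varepsilon)\,R\big((1-\varepsilon)r\big)\ \le\ Q(r)\ \le\ (1+\varepsilon)\,R\big((1+\varepsilon)r\big).\tag{2}$$

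In particular, $N$, $V$, the weights and the marginals may all vary with $r$.

Appendices A–D prove that for every $\varepsilon\in(0,1)$ and all sufficiently large $r$, uniformly over admissible portfolios,
$$\mathbb P\big(S>(1+\varepsilon)R(r)\big)\le e^{-(1-\varepsilon)r^2/2},\qquad \mathbb P\big(S>(1-\varepsilon)R(r)\big)\ge e^{-(1+\varepsilon)r^2/2}.\tag{3}$$
Applying (3) with $\varepsilon/2$ at the radii $(1\pm\varepsilon)r$ gives (2).

For the families of section 2.2, each $\hat f_i$ is convex on $[0,\infty)$. The maximum in (1) can be restricted to $h_i\ge0$ (Lemma A.1), so $R(\lambda r)\ge\lambda R(r)$ for $\lambda\ge1$. Then (3) becomes
$$-\ln\mathbb P(S>t)=(1+o(1))\,\tfrac12R^{-1}(t)^2,$$
uniformly as $R^{-1}(t)\to\infty$.

For the $\phi^3$ model of Sornette et al. [1999], where $c=2/3$, formula (1) reads
$$R(r)=\max_{|h|^2+z^2\le r^2}\Big[\sum_iw_i(h_i^3+3h_i)+z\Big(6\sum_{i,j}w_iw_jV_{ij}^3\Big)^{1/2}\Big].$$

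The formula can also be read in terms of diagrams. For $\theta\geq0$,
$$\sup_{r\ge0}\Big[\theta R(r)-\frac{r^2}2\Big]=\sup_h\Big[\theta m(h)-\frac{|h|^2}2\Big]+\frac{\theta^2\sigma^2}2 .\tag{4}$$
Formally, the first term on the right generates the tree diagrams, with self-loops absorbed into the vertices. The second collects the diagrams with two vertices joined by at least two lines. No other diagram enters. This reading is not used to prove Theorem 1.

## 4 Portfolio optimization for correlated Weibull assets

Let $\mathrm{ES}(r)=\mathbb E[Q(Z)\mid Z>r]$ be the expected shortfall. We indicate the dependence on the weights by a subscript.

**Corollary.** *Suppose that $V_{ij}\ge0$ and that the assets are modified Weibull, with exponents $c_i$ in a fixed compact subset of $(0,1)$. As $r\to\infty$, the following hold uniformly in $N$, $V$, the exponents and the nonnegative weights.*

1. *$Q_w(r)=(1+o(1))R_w(r)$ and $\mathrm{ES}_w(r)=(1+o(1))R_w(r)$.*
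2. *$Q_{w+w'}(r)\le(1+o(1))\,[Q_w(r)+Q_{w'}(r)]$.*
3. *The function $w\mapsto R_w(r)$ is convex. A minimizer over any set of long portfolios minimizes both $Q_w(r)$ and $\mathrm{ES}_w(r)$ over that set, up to a factor $1+o(1)$.*

*Proof.* For $f(y)=\operatorname{sign}(y)|y|^q$ with $q>2$, the function $f''$ is odd and nondecreasing, so $\hat f''\ge0$ on $[0,\infty)$. Gaussian integration by parts gives
$$q\hat f(x)=\mathbb E\,(Z+x)f'(Z+x)=x\hat f'(x)+\hat f''(x)\ge x\hat f'(x)\qquad(x\ge0).$$
Hence $R(\lambda r)\le\lambda^{\bar q}R(r)$ for $\lambda\ge1$, where $\bar q$ is the largest allowed value of $2/c_i$. With (2), this gives $Q=(1+o(1))R$. It also gives
$$Q(r)\le\mathrm{ES}(r)\le(1+o(1))R(r)\,\mathbb E[(Z/r)^{\bar q}\mid Z>r]=(1+o(1))R(r).$$
Finally, $m(h)$ is linear in $w$, $\sigma$ is a seminorm in $w$, and we may take $z\ge0$ in (1). Thus $R_w(r)$ is convex and positively homogeneous in $w$. Statements 2 and 3 follow. ∎

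Asymptotic subadditivity of Value-at-Risk has been studied for a fixed number of risks; see Y. Chen et al. [2026]. Here the required confidence level does not depend on the size of the market or on its nonnegative correlations.

## 5 Tests of the hypotheses

### 5.1 The marginal distributions

**Theorem 2.** *Let all assets have the same nondegenerate law $f(Z)$, of finite variance. The following are equivalent.*

1. *For every $\varepsilon\in(0,1)$ there is $r_0$ such that (2) holds for all $r\ge r_0$, all $N$, all nonnegative weights and all correlation matrices with nonnegative entries.*
2. *Either the law is normal, or (T1), (T2) and (T3) hold with $a=b=f$.*

The proof is in Appendix E. In particular, the formula fails for exponential tails and for power laws.

### 5.2 Short positions and negative correlations

Neither sign condition can be removed, even for $f(y)=y^3$. Let $Z,x_1,x_1',\dots,x_n,x_n'$ be independent standard normal variables. Take equal long positions in the assets driven by $(Z\pm x_j)/\sqrt2$, and short positions of the same size in those driven by $(Z\pm x_j')/\sqrt2$. All off-diagonal correlations are $0$ or $1/2$. After scaling,
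$$S=\frac{Z}{2\sqrt n}\sum_{j=1}^n(x_j^2-x_j'^2).$$
Here $\sigma=1$ and $|m(h)|\le|h|^3/(2\sqrt n)$. Therefore $R(r)\to r$ as $n\to\infty$.

But $S$ converges in law to a product of two independent standard normal variables, whose quantile at level $\Phi(r)$ is asymptotic to $r^2/2$. The upper bound in (2) thus fails at every sufficiently large $r$, once $n$ is large.

Since $f$ is odd, changing the sign of the Gaussian variables of the shorted assets represents the same $S$ as a long portfolio with some negative correlations.

## 6 Conclusion

For long portfolios with nonnegative correlations and marginals in $\mathcal F$, the high quantiles are determined, in the sense of (2), by the function $m$ and the number $\sigma$. At this precision, this solves the problem of correlated stretched-exponential assets with different exponents. Several questions remain.

* The result is asymptotic. We give no numerical value of $r_0$ and make no claim about accuracy at a particular confidence level.
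* Although $R_w(r)$ is convex in $w$, the maximization that defines it need not be concave. We give no efficient algorithm for it.
* Hedged portfolios and power-law marginals require a different formula.

## APPENDIX A: Consequences of nonnegative correlations

In Appendices A–D we discard zero weights and scale the others so that
$$R(r)=1 .$$
The letter $C$ denotes constants depending only on $a,b$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $r\to\infty$. They may depend on auxiliary parameters that have been fixed, but are uniform over admissible portfolios. Put
$$\tau=\Big|\sum_iw_iv_i\Big|,\qquad D_i=r^2\sum_jV_{ij}w_j,\qquad w(J)=\sum_{i\in J}w_i .$$
Note that $\sum_iw_iD_i=r^2\tau^2$.

Every $f\in\mathcal F$ satisfies $\|f\|_2\le C$ and, for $x\ge0$,
$$\hat f(x)\ge\tfrac12a(x)-C,\qquad \hat f(x)\ge x\,\omega(x).\tag{5}$$
Here $\omega$ is nondecreasing, depends only on $a,b$, is bounded below by some $c_0>0$, and tends to infinity.

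The first inequality follows by splitting the expectation according to the sign of $Z$. With (T1), it gives the second for large $x$. On a bounded interval $[0,x_1]$, choose $x_2>0$ with $a(x_2)>b(x_1)$ and use
$$\hat f'(x)=\mathbb E\,Z[f(Z+x)-f(x)]\ge[a(x_2)-b(x_1)]\,\mathbb E\,Z\mathbf 1_{Z\ge x_2}.$$

**Lemma A.1.**

(i) *If $|t_i|\le t_i'$ for all $i$, then $|\sum t_iv_i|\le|\sum t_i'v_i|$.*

(ii) *The standard deviation of $\sum w_i\psi_i(g_i)$ is at most $\big|\sum w_i\|\psi_i\|_2v_i\big|$.*

(iii) *For every $h$ there is $h^\circ$ with $|h^\circ|\le|h|$ and $h^\circ_i\ge\max(h_i,0)$ for all $i$.*

*Proof.* For (i), expand the squares. For (ii), the Hermite expansion gives $|\operatorname{Cov}(\psi_i(g_i),\psi_j(g_j))|\le V_{ij}\|\psi_i\|_2\|\psi_j\|_2$. For (iii), project $h$ onto the convex cone generated by the $v_i$. The projection satisfies $|h^\circ|\le|h|$ and $\langle h-h^\circ,v_i\rangle\le0$. Also $h_i^\circ\ge0$, because $V_{ij}\ge0$. ∎

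**Lemma A.2.** *We have $r\tau\le C$ and $\sum_{D_i>M}w_iD_i\le C/\omega(c_0M)$.*

*Proof.* Take $h=(r/\tau)\sum w_jv_j$, so that $|h|=r$ and $h_i=D_i/(r\tau)$. By (5), $1\ge m(h)\ge c_0r\tau$. Hence $h_i\ge c_0D_i$, and
$$1\ge m(h)\ge c_0\,\omega(c_0M)\sum_{D_i>M}w_iD_i.\qquad∎$$

Write $\operatorname{Ent}(X)$ for the relative entropy of the law of $X$ with respect to the standard Gaussian law of the same dimension.

**Lemma A.3.**

(i) *Suppose that $\mathbb Ee^{s\psi_i(Z)}\le e^{\beta^2s^2/2}$ for all $s\ge0$ and all $i$. Then, for $t\ge0$,*
$$\mathbb P\Big(\sum w_i\psi_i(g_i)\ge t\Big)\le e^{-t^2/(2\beta^2\tau^2)}.$$
*The hypothesis holds if $\psi_i=\mathbb E\chi_i(Z)-\chi_i$, with $\chi_i\ge0$ and $\|\chi_i\|_2\le\beta$.*

(ii) *If $X$ is a random vector with $\operatorname{Ent}(X)\le r^2$, there are $d_i\in[0,\sqrt2]$ such that $\sum w_id_i\le C$ and, for all Borel sets $\mathcal A$,*
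$$\sqrt{\mathbb P(X_i\in\mathcal A)}\le\sqrt{\mathbb P(Z\in\mathcal A)}+d_i .$$

*Proof.* Let $p_i=\sum_jV_{ij}w_j/w_i$. Then $\sum w_i^2p_i=\tau^2$. The inequality $2t_it_j\le t_i^2w_j/w_i+t_j^2w_i/w_j$ shows that $\operatorname{diag}(p_i)-V$ is positive semidefinite. Under this condition, Theorem 1(i) of Chen, Dafnis and Paouris [2015] states that
$$\mathbb E\prod_iF_i(g_i)\le\prod_i\big(\mathbb EF_i(Z)^{p_i}\big)^{1/p_i}\tag{6}$$
for all nonnegative measurable $F_i$.

Taking $F_i=e^{sw_i\psi_i}$ and applying Chernoff's bound proves (i). Its last assertion follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

For (ii), take $F_i=e^{\psi_i/p_i}$ with bounded $\psi_i$. The variational formula for entropy and (6) give
$$\sum_ip_i^{-1}\big[\mathbb E\psi_i(X_i)-\ln\mathbb Ee^{\psi_i(Z)}\big]\le\operatorname{Ent}(X).$$
Thus $\sum_i\operatorname{Ent}(X_i)/p_i\le r^2$. This is the duality of Carlen and Cordero-Erausquin [2009].

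Let $d_i$ be the $L^2$ distance between the square roots of the densities of $X_i$ and $Z$. The inequality for $\mathcal A$ is then the triangle inequality. The Hellinger bound $d_i^2\le\operatorname{Ent}(X_i)$ and Cauchy–Schwarz give $\sum w_id_i\le\tau r\le C$. ∎

## APPENDIX B: Fat tails leave few collective modes

Fix $M\ge1$, and define
$$G=\{i:D_i\le M\},\qquad K=r^2\sum_{j\in G}w_jv_jv_j^{\mathsf T},\qquad \kappa_i=|Kv_i|\quad(1\le i\le N).$$

The next lemma is the only use of (T2) in the proof of Theorem 1. Many sizeable eigenvalues of $K$ would produce many clusters of strongly correlated assets. A large shift of a small fraction of these clusters would then contradict $R(r)=1$. The link between many large eigenvalues and small clusters is reminiscent of Arora, Barak and Steurer [2015].

**Lemma B.** *We have $\|K\|\le M$, $\ \operatorname{tr}K^3=o(r^2)$ and $\ \sum_{i=1}^Nw_i\kappa_i^2=o(1)$.*

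*Proof.* The nonzero eigenvalues of $K$ are those of the matrix $(r^2V_{ij}w_j)_{i,j\in G}$. Its entries are nonnegative and its row sums are at most $M$. Hence $\|K\|\le M$.

Fix $\eta\in(0,1)$. For $i\in G$, let
$$n_i=r^2\,w\{j\in G:V_{ij}\ge\eta\}\le M/\eta,\qquad J=\{i\in G:n_i\ge\eta\}.$$

*Step 1: $w(J)\le\eta$ for large $r$.* Suppose that $W=w(J)>\eta$. Set
$$\beta=\frac{\eta^2}{4M},\qquad \ell=\Big\lfloor\frac{\beta\eta^2r^2}{4x^2}\Big\rfloor,$$
where $x$ is a large constant to be chosen in terms of $\eta,M,a,b$.

Draw $\ell$ independent indices from $J$, with probabilities $w_i/W$. Let $u$ be the sum of the corresponding vectors $v_i$. By Lemmas A.1 and A.2, for large $x$,
$$\mathbb E|u|^2\le\ell+\ell^2\tau^2/\eta^2\le2\ell .$$

Call $j\in G$ *hit* if $V_{ij}\ge\eta$ for some drawn index $i$. Let $Y$ be $r^2$ times the weight of the hit indices. We always have $Y\le\ell M/\eta$. The probability $\pi_j$ that a single draw hits $j$ satisfies
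$$\pi_j\le\frac{n_j}{r^2W}\le\frac{M}{\eta^2r^2},\qquad r^2\sum_{j\in G}w_j\pi_j=\frac1W\sum_{i\in J}w_in_i\ge\eta .$$
For large $x$ we have $\ell\pi_j\le1$, so $1-(1-\pi_j)^\ell\ge\ell\pi_j/2$. Therefore $\mathbb EY\ge\ell\eta/2$, and the upper bound on $Y$ gives
$$\mathbb P(Y\ge\ell\eta/4)\ge\beta .$$
Markov's inequality gives $\mathbb P(|u|^2>4\ell/\beta)\le\beta/2$. Some outcome thus has both $Y\ge\ell\eta/4$ and $|u|^2\le4\ell/\beta$.

For that outcome, put $h=(x/\eta)u$. Then $|h|\le r$, all $h_j$ are nonnegative, and $h_j\ge x$ for every hit index. By (5), for large $r$,
$$1\ge m(h)\ge\frac{\ell\eta}{4r^2}\Big(\frac{a(x)}2-C\Big)\ge\frac{\beta\eta^3}{32x^2}\Big(\frac{a(x)}2-C\Big).$$
By (T2), there are arbitrarily large $x$ for which the right side exceeds $1$. This contradiction proves Step 1.

*Step 2: the trace.* For $i\in G$, put $s_i=r^2\sum_{j\in G}w_jV_{ij}^2$. Then $s_i\le M$, and $s_i\le\eta D_i+n_i\le\eta(M+1)$ when $i\notin J$. Using $2V_{ij}V_{jl}\le V_{ij}^2+V_{jl}^2$, we obtain
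$$\frac{\operatorname{tr}K^3}{r^2}=r^4\sum_{i,j,l\in G}w_iw_jw_lV_{ij}V_{jl}V_{li}\le\sum_{i\in G}w_iD_is_i\le C\eta(M+1)+M^2\eta .$$
Since $\eta$ is arbitrary, the left side is $o(1)$.

*Step 3: all indices.* The left side above equals $\sum_{i\in G}w_i\kappa_i^2$. Let $K'$ be the operator defined with $M'\ge M$ in place of $M$. Lemma A.1(i) gives $\kappa_i\le|K'v_i|$. Also $\kappa_i\le M$ and $w\{i:D_i>M'\}\le C/M'$. Step 2, applied to $K'$, yields
$$\sum_iw_i\kappa_i^2\le o(1)+CM^2/M'.$$
Let $r\to\infty$, and then $M'\to\infty$. ∎

## APPENDIX C: Adapted shifts and the bounded part of the portfolio

### C.1 Rare events as shifts of Brownian motion

Let $(B_t)_{0\le t\le1}$ be a standard Brownian motion in $\mathbb R^N$ on a filtered probability space. Write $(u,u')=\int_0^1\langle u_t,u'_t\rangle\,dt$ and $\|u\|^2=(u,u)$. A *control* is a progressively measurable process $u$ with $\|u\|$ bounded by a constant. Set
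$$H_t=\int_0^tu_s\,ds,\qquad X=B_1+H_1 .$$
We use the standard consequence of Girsanov's theorem [Lehec, 2013, Proposition 1]:
$$\operatorname{Ent}(X)\le\tfrac12\mathbb E\|u\|^2.\tag{7}$$

The next lemma is a stopped version of Föllmer's construction.

**Lemma C.1.** *Suppose that $\mathbb P(g\in\mathcal A)\ge e^{-s^2/2}$ and $s'>s\ge0$. On a suitable probability space there is a control with $\|u\|\le s'$ such that*
$$\mathbb P(X\notin\mathcal A)\le\frac{4s'^2}{(s'^2-s^2)^2}$$
*and the density of $X$ with respect to the law of $g$ is at most $e^{s^2/2}$.*

*Proof.* Let $W$ be a Brownian motion and consider the continuous martingale
$$\Pi_t=\mathbb P(W_1\in\mathcal A\mid W_t)/\mathbb P(W_1\in\mathcal A)\le e^{s^2/2}.$$
For $t<1$ it is a smooth positive function of $(t,W_t)$, so $d\Pi_t=\Pi_t\langle\tilde u_t,dW_t\rangle$ for some adapted $\tilde u$. Let $T$ be the first time that $\int_0^t|\tilde u|^2$ reaches $s'^2$, with $T=1$ if this never happens. Put $u_t=\tilde u_t\mathbf 1_{t<T}$.

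Under the measure with density $\Pi_T$, the process $B=W-H$ is a Brownian motion. Moreover $X=W_1$, which gives the density bound, and
$$\ln\Pi_T=\int_0^1\langle u_t,dB_t\rangle+\tfrac12\|u\|^2 .$$
If $\|u\|<s'$, then $T=1$ and $\Pi_1>0$, so $X\in\mathcal A$. If $\|u\|=s'$, the stochastic integral is at most $-(s'^2-s^2)/2$. Chebyshev's inequality concludes the proof. ∎

### C.2 The response of a smooth portfolio

Fix $M,A,A'\ge1$, and take $G,K,\kappa_i$ from Appendix B. For $i\in G$, let $\varphi_i$ be bounded and smooth, with $|\varphi_i'|,|\varphi_i''|\le A$. Put
$$U(x)=\sum_{i\in G}w_i[\varphi_i(x_i)-\mathbb E\varphi_i(Z)],$$
and let $m_U$ and $\sigma_U^2$ be its mean field and nonlinear variance. Define
$$\varphi_{i,t}(s)=\mathbb E\varphi_i(s+\sqrt{1-t}\,Z),\qquad \Xi_t(x)=\sum_{i\in G}w_i[\varphi_{i,t}'(x_i)-\hat\varphi_i'(0)]\,v_i,$$
$$\xi_t=\Xi_t(B_t),\qquad k=r^2\int_0^1\xi_t\,dt .$$
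We have $\mathbb E\xi_t=0$ and, by Lemmas A.1 and A.2, $|\xi_t|\le2A\tau=O(1/r)$. Itô's formula gives $U(B_1)=\int_0^1\langle\nabla m_U(0)+\xi_t,dB_t\rangle$. Consequently
$$\mathbb E\|\xi\|^2=\sigma_U^2 .$$

**Lemma C.2.**

(a) *For every fixed vector $e$ and real $s$, $\ \mathbb E\exp(s\langle e,k\rangle)\le\exp(s^2A^2M^2|e|^2/2)$. Also $\mathbb E\exp(sk_i)\le\exp(s^2A^2\kappa_i^2/2)$.*

(b) *$\mathbb E\big|r\|\xi\|-r\sigma_U\big|=o(1)$.*

(c) *$\mathbb E\sup_{|h|\le A'r,\ |\lambda|\le A'}|m_U(h+\lambda k)-m_U(h)|=o(1)$.*

(d) *Uniformly over controls with $\|u\|\le A'r$,*
$$\mathbb E\big|U(X)-m_U(H_1)-(\xi,u)\big|=o(1).$$

*Proof.* (a) The Jacobian of $r^2\Xi_t$ is $r^2\sum_{j\in G}w_j\varphi''_{j,t}(x_j)v_jv_j^{\mathsf T}$. It lies between $-AK$ and $AK$, so its norm is at most $AM$. By Lemma A.1(i), it maps $v_i$ to a vector of length at most $A\kappa_i$. Apply Gaussian concentration for Lipschitz functions at each $t$, and then Jensen's inequality in $t$.

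(b) The function $r|\Xi_t|$ is $O(1)$ and has Lipschitz constant $O(1/r)$. By the Gaussian Poincaré inequality, $r^2|\xi_t|^2$ has standard deviation $O(1/r)$. So does its time integral $r^2\|\xi\|^2$, whose mean is $r^2\sigma_U^2$. Now use $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$.

(c) Introduce the seminorm
$$|h|_w^2=\sum_{i\in G}w_ih_i^2=\frac{\langle Kh,h\rangle}{r^2}\le\frac{M|h|^2}{r^2}.$$
Since $|\hat\varphi_i''|\le A$,
$$\big|m_U(h+\lambda k)-m_U(h)-\lambda\langle\nabla m_U(0),k\rangle\big|\le A\big(|h|_w+|\lambda k|_w\big)|\lambda k|_w .$$
By (a) and Lemma B, $\mathbb E|k|_w^2\le A^2\sum w_i\kappa_i^2=o(1)$. Since $|\nabla m_U(0)|\le A\tau=o(1)$, part (a) also gives $\mathbb E|\langle\nabla m_U(0),k\rangle|=o(1)$.

(d) Define
$$\Delta_t(x,h)=\sum_{i\in G}w_i\big[\varphi'_{i,t}(x_i+h_i)-\varphi'_{i,t}(x_i)-\hat\varphi_i'(h_i)+\hat\varphi_i'(0)\big]v_i .$$
Apply Itô's formula to $\sum_{i\in G} w_i\varphi_{i,t}((B_t+H_t)_i)$, and use $m_U(H_1)=\int_0^1\langle\nabla m_U(H_t),u_t\rangle dt$. This gives
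$$U(X)-m_U(H_1)-(\xi,u)=\int_0^1\langle\Delta_t(B_t,H_t),u_t\rangle\,dt+\mathcal I,$$
where $\mathcal I$ is a stochastic integral of $L^2$ norm at most $A\tau=o(1)$. The time integral is bounded in absolute value by $(\int_0^1\Gamma_t^2dt)^{1/2}$, where
$$\Gamma_t=\sup_{|h|,|e|\le A'r}|\langle\Delta_t(B_t,h),e\rangle| .$$
We have $\Delta_t(x,0)=0$ and
$$|\langle\Delta_t(x,h)-\Delta_t(x,h'),e\rangle|\le2A\,|h-h'|_w\,|e|_w.\tag{8}$$
Thus $\Gamma_t=O(1)$, and it suffices to show that $\mathbb E\Gamma_t=o(1)$ uniformly in $t$.

Fix $\eta>0$. By Lemma B, the eigenvalues of $K$ larger than $\eta^2$ number $o(r^2)$. In the span of their eigenvectors, take a Euclidean $\eta r$-net of the ball of radius $A'r$. It has $\exp(o(r^2))$ points. Every point of the full ball lies within $(A'+\sqrt M)\eta$ of this net in the seminorm $|\cdot|_w$.

For fixed $h,e$ in the ball, $\langle\Delta_t(B_t,h),e\rangle$ is centered, because $\mathbb E\varphi'_{i,t}((B_t)_i+s)=\hat\varphi_i'(s)$. As a function of $B_t$, it has Lipschitz constant at most $2AM|e|/r^2=O(1/r)$. The expected maximum of its absolute value over pairs of net points is therefore
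$$O(1/r)\sqrt{1+o(r^2)}=o(1).$$
By (8), passing from the net to the ball costs at most $\eta$ times a constant depending only on $A,A',M$. Let $r\to\infty$, and then $\eta\to0$. ∎

## APPENDIX D: Proof of the tail bounds (3)

Fix $\varepsilon\in(0,1)$ and put $\alpha=\varepsilon/8$. Let $\delta\in(0,1/4)$ be small in terms of $\varepsilon,a,b$. We choose $L$, $\vartheta$ and $M$ in this order, and let $r\to\infty$ last. The constants $C$ depend on none of these parameters.

### D.1 Splitting the marginals

For $f\in\mathcal F$, write $f=f^0+f^+-f^-$, where
$$f^+=(f-f(L))_+,\qquad f^-=(f(-L)-f)_+ .$$
The function $f^0$ is nondecreasing, with values in $[a(-L),b(L)]$. Put
$$\varphi(x)=\mathbb Ef^0(x+\vartheta Z),\qquad \rho=f^0-\varphi,\qquad \Omega=b(L)-a(-L).$$
The function $\varphi$ is nondecreasing, and its first two derivatives are bounded by some $A=A(L,\vartheta)\ge1$. We use Appendix C with these functions $\varphi_i$.

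Let $S^+,S^-,S^\rho$ be the centered portfolio sums formed from $f_i^+,f_i^-,\rho_i$. Then
$$S=U+S^+-S^-+S^\rho+S^c,\qquad S^c=\sum_{i\notin G}w_i[\varphi_i(g_i)-\mathbb E\varphi_i(Z)].\tag{9}$$

*Choice of $L$.* Let $\beta_L$ be the supremum of $\|f^+\|_2$, $\|f^-\|_2$ and
$$\big[\mathbb Ef^+\big((1+1/\alpha)|\zeta|\big)^4\big]^{1/4},$$
taken over $f\in\mathcal F$ and over random variables $\zeta$ such that
$$\mathbb P(|\zeta|>x)\le4e^{-x^2/8}\qquad(x\ge0).\tag{10}$$
We have $f^+\le(b-a(0))\mathbf 1_{x>L}$ and $f^-\le(b(0)-a)\mathbf 1_{x<-L}$. By (T3) and $\|a\|_2<\infty$, it follows that $\beta_L\to0$ as $L\to\infty$. Choose $L\ge2$ so that
$$\beta_L\le\frac\delta8,\qquad \Phi\Big(\frac{\alpha L}2\Big)\ge\frac1{1+\delta},\qquad 4e^{-\alpha^2L^2/32}\le\delta^2,\qquad \mathbb P(S^-<-\delta)\le e^{-2r^2}.$$
The last condition can be met for all $r$, by Lemma A.3(i) and $\tau\le C/r$.

*Choice of $\vartheta$.* Monotonicity gives $|\rho|\le\Omega$ and $\int|\rho|\,dx\le\vartheta\Omega$. For every fixed $\beta>0$, therefore, $\mathbb E\exp(\rho(Z)^2/\beta^2)\to1$ uniformly in $f$ as $\vartheta\to0$. So the sub-Gaussian constant of $\rho(Z)-\mathbb E\rho(Z)$ tends to zero. Using Lemma A.3(i), choose $\vartheta$ so that
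$$\int|\rho|\,dx\le\frac\delta2,\qquad \|\rho\|_2\le\delta,\qquad \mathbb P(|S^\rho|>\delta)\le2e^{-2r^2}.$$

*Choice of $M$.* Both $w(G^c)$ and $r^2|\sum_{i\notin G}w_iv_i|^2$ are at most $\sum_{D_i>M}w_iD_i$. By Lemma A.2, we can choose $M$ so that
$$\Omega\,w(G^c)\le\delta,\qquad r\Big|\sum_{i\notin G}w_iv_i\Big|\le\delta .$$
Then $|S^c|\le\delta$. Apply Lemma A.1(ii) to $S-U$, treating $G$ and $G^c$ separately. It gives
$$r|\sigma-\sigma_U|\le r\sqrt{\operatorname{Var}(S-U)}\le C\delta.\tag{11}$$

### D.2 A deterministic comparison

We claim that, for $x\ge0$,
$$\hat f(x)-\delta x\ \le\ \hat\varphi(x)+f^+((1+\alpha)x)\ \le\ (1+\delta)\hat f((1+2\alpha)x)+\delta x.\tag{12}$$
First, $|\hat\rho(x)|\le\delta x/2$, because the normal density is $1$-Lipschitz.

Consider the left inequality. For $x\le1$, Cauchy–Schwarz gives
$$|\widehat{f^\pm}(x)|\le\beta_L(e^{x^2}-1)^{1/2}\le2\beta_Lx .$$
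For $x\ge1$, we have $-\widehat{f^-}(x)\le\beta_L$. Splitting according to whether $Z\le\alpha x$ also gives $\widehat{f^+}(x)\le f^+((1+\alpha)x)+\beta_L$. These bounds prove the left inequality.

For the right inequality, note that $\widehat{f^0}$, $\widehat{f^+}$ and $-\widehat{f^-}$ are nonnegative and nondecreasing on $[0,\infty)$. The term $f^+((1+\alpha)x)$ vanishes for $x\le L/2$. For $x>L/2$,
$$\widehat{f^+}((1+2\alpha)x)\ge\Phi(\alpha L/2)\,f^+((1+\alpha)x)-\beta_L .$$
This proves (12).

Now define
$$\mathcal M(h,z)=m_U(h)+\sum_{i=1}^Nw_if_i^+((1+\alpha)h_i)+\sigma_Uz .$$
Suppose that all $h_i\ge0$, that $z\ge0$, and that $|h|^2+z^2\le r^2$. Then $\sum w_ih_i\le\tau r\le C$, and $0\le\sum_{i\notin G}w_i\hat\varphi_i(h_i)\le\delta$. Summing (12) and using (11), we get
$$m(h)+\sigma z-C\delta\ \le\ \mathcal M(h,z)\ \le\ (1+\delta)\big[m((1+2\alpha)h)+\sigma z\big]+C\delta.\tag{13}$$

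### D.3 The residual noise

Both bounds will involve
$$\zeta=B_1+\lambda k,\qquad |\lambda|\le1/\delta,$$
where $\lambda$ may be random. Call an index $i$ *regular* if $A\kappa_i\le\delta$.

Since $|\zeta_i|\le|(B_1)_i|+|k_i|/\delta$, Lemma C.2(a) shows that $\zeta_i$ satisfies (10) for every regular $i$. By Lemma B, the other indices have total weight $o(1)$. For them, $\zeta_i$ is still sub-Gaussian with constant $O(1)$, because $\kappa_i\le M$.

### D.4 The upper bound

Suppose that $\mathbb P(S>1+\varepsilon)>e^{-(1-\varepsilon)r^2/2}$, with $r$ large. By (9), the event
$$\mathcal A=\{U+S^+>1+\varepsilon-3\delta\}$$
has probability at least $\frac12e^{-(1-\varepsilon)r^2/2}$. Apply Lemma C.1 with $s'=(1-2\alpha)r$, noting that $s'^2\ge(1-\varepsilon/2)r^2$. We obtain a control with $\|u\|\le s'$ and $\mathbb P(X\in\mathcal A)=1-o(1)$.

The functions $\varphi_i\mathbf 1_{i\in G}+f_i^+$ are uniformly bounded below and uniformly bounded in $L^2$. Lemma A.3(i) and the density bound of Lemma C.1 give, for a fixed $c'>0$ and all $t\ge0$,
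$$\mathbb P\big((U+S^+)(X)\le-t\big)\le\exp(r^2/2-c't^2r^2).$$
The negative part of $(U+S^+)(X)$ thus has second moment $O(1)$. By Cauchy–Schwarz on the event $\{X\notin\mathcal A\}$,
$$\mathbb E(U+S^+)(X)\ge1+\varepsilon-3\delta-o(1).\tag{14}$$

*Decomposition of the control.* Put
$$\nu=r\|\xi\|,\qquad \lambda=\frac{(\xi,u)}{\nu^2+\delta^2},\qquad z=|\lambda|\,r\sqrt{\nu^2+\delta^2},\qquad h=H_1-\lambda k .$$
These quantities are used pathwise and need not be adapted. We have $|\lambda|\le\nu/(\nu^2+\delta^2)\le1/\delta$. Expanding the square gives $\|u-\lambda r^2\xi\|^2\le\|u\|^2-z^2$. Since $h$ is the time integral of $u-\lambda r^2\xi$,
$$|h|^2+z^2\le(1-2\alpha)^2r^2.\tag{15}$$
Also $(\xi,u)\le(z/r)\sqrt{\nu^2+\delta^2}\le z\|\xi\|+\delta$. Parts (b), (c) and (d) of Lemma C.2 now give
$$\mathbb EU(X)\le\mathbb E[m_U(h)+\sigma_Uz]+\delta+o(1).\tag{16}$$

*The unbounded part.* We have $X=h+\zeta$. If $\zeta_i\le\alpha h_i$, then $X_i\le(1+\alpha)h_i$. Otherwise $X_i\le(1+1/\alpha)|\zeta_i|$. Hence
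$$f_i^+(X_i)\le f_i^+((1+\alpha)h_i)+Y_i,\qquad Y_i=\min\big\{f_i^+(X_i),\ f_i^+((1+1/\alpha)|\zeta_i|)\big\}.$$

The total weight may be very large, so the mean of $Y_i$ must be compared with the centering term. Put $p(t)=\mathbb P(Y_i>t)$ and $p_0(t)=\mathbb P(f_i^+(Z)>t)$. By (7), Lemma A.3(ii) applies, and it gives $\sqrt p\le\sqrt{p_0}+d_i$. With $\mu_i=(\mathbb EY_i^4)^{1/4}$, it follows that
$$p(t)-p_0(t)\le2d_i\sqrt{p(t)}\le2d_i\min(1,\mu_i^2/t^2).$$
Integration over $t>0$ yields
$$\mathbb EY_i-\mathbb Ef_i^+(Z)\le4d_i\mu_i .$$
For regular indices, $\mu_i\le\beta_L\le\delta$. For the others, $\mu_i=O(1)$ by (T3), and their total weight is $o(1)$. Since $\sum w_id_i\le C$ and $d_i\le\sqrt2$,
$$\mathbb ES^+(X)\le\mathbb E\sum_iw_if_i^+((1+\alpha)h_i)+C\delta+o(1).\tag{17}$$

*Conclusion.* Combining (14), (16) and (17) gives
$$1+\varepsilon\le\mathbb E\mathcal M(h,z)+C\delta+o(1).$$
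The function $\mathcal M$ is nondecreasing in each $h_i$. By Lemma A.1(iii), (13) and (15),
$$\mathcal M(h,z)\le\mathcal M(h^\circ,z)\le(1+\delta)R(r)+C\delta\le1+C\delta .$$
This is a contradiction for small $\delta$ and large $r$. The first inequality of (3) follows.

### D.5 The lower bound

Take a maximizer $(h,z)$ in (1) with all $h_i\ge0$ and $z\ge0$. This is possible by Lemma A.1(iii). Put
$$\nu=r\sigma_U,\qquad \lambda=\frac{z}{r\sqrt{\nu^2+\delta^2}}\le\frac1\delta,\qquad u_t=(1+2\alpha)h+\lambda r^2\xi_t .$$
This is a control with $\|u\|=O(r)$ and $X=(1+2\alpha)h+\zeta$. Since $\mathbb E\xi_t=0$,
$$\mathbb E\|u\|^2=(1+2\alpha)^2|h|^2+\lambda^2r^2\nu^2\le(1+2\alpha)^2r^2.\tag{18}$$

*The bounded part.* We have
$$(\xi,u)=(1+2\alpha)\langle h,k\rangle/r^2+\lambda r^2\|\xi\|^2 .$$
By parts (a) and (b) of Lemma C.2, this differs from $\lambda\nu^2$ by $o(1)$ in probability. Also $\lambda\nu^2\ge(z/r)(\nu-\delta)\ge\sigma_Uz-\delta$. Parts (c) and (d), together with $m_U((1+2\alpha)h)\ge m_U(h)$, show that with probability $1-o(1)$,
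$$U(X)\ge m_U(h)+\sigma_Uz-2\delta.\tag{19}$$

*The strongly shifted assets.* Let $I=\{i:h_i>L/2\}$, and let $S_I^+$ be the part of $S^+$ indexed by $I$. Since $w(I)\le\sum w_ih_i\le C$, the centering term of $S_I^+$ is at most $C\delta$. Put
$$T=\sum_{i\in I}w_if_i^+((1+\alpha)h_i),\qquad T'=\sum_{i\in I}w_if_i^+((1+\alpha)h_i)\,\mathbf 1_{\zeta_i<-\alpha h_i}.$$
Then $T$ is the middle term of $\mathcal M(h,z)$, and $S_I^+(X)\ge T-T'-C\delta$.

For regular $i\in I$, the choice of $L$ gives $\mathbb P(\zeta_i<-\alpha h_i)\le\delta^2$. The same bound holds for the other indices once $h_i$ exceeds a fixed constant $L'$. The remaining indices have total weight $o(1)$ and $h_i\le L'$, so they contribute $o(1)$.

Thus $\mathbb ET'\le\delta^2T+o(1)$. For large $r$, Markov's inequality gives $\mathbb P(T'>\delta(T+1))\le\delta$. Combining this with (19) and (13), we find that with probability at least $1-2\delta$,
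$$(U+S_I^+)(X)\ge(1-\delta)\mathcal M(h,z)-C\delta\ge1-C_1\delta,$$
where $C_1$ depends only on $a,b$.

*Return to the Gaussian law.* Let $\mathcal A=\{U+S_I^+\ge1-C_1\delta\}$. The data processing inequality gives
$$\operatorname{Ent}(X)\ge\mathbb P(X\in\mathcal A)\ln\frac1{\mathbb P(g\in\mathcal A)}-\ln2 .$$
By (7) and (18), for small $\delta$ and large $r$,
$$-\ln\mathbb P(g\in\mathcal A)\le\frac{(1+\varepsilon/4)^2r^2/2+\ln2}{1-2\delta}\le\Big(1+\frac{3\varepsilon}4\Big)\frac{r^2}2 .$$

It remains to restore $S'=S^+-S_I^+-S^-$. This variable is centered and has variance $o(1)$ by Lemma A.1(ii). Hence $\mathbb P(S'\ge-\delta)\ge1/2$ for large $r$.

Both $U+S_I^+$ and $S'$ are nondecreasing functions of $(g_1,\dots,g_N)$. Pitt's theorem [1982] states that increasing events of a Gaussian vector with nonnegative covariances are nonnegatively correlated. With (9), it gives
$$\mathbb P\big(S\ge1-(C_1+3)\delta\big)\ge\tfrac12e^{-(1+3\varepsilon/4)r^2/2}-2e^{-2r^2}\ge e^{-(1+\varepsilon)r^2/2}$$
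for large $r$. Taking $(C_1+3)\delta<\varepsilon$ proves the second inequality of (3), and completes the proof of Theorem 1. ∎

## APPENDIX E: Proof of Theorem 2

Statement 2 implies statement 1 by section 3.2 and Theorem 1. Conversely, assume statement 1, and suppose that $f$ is not affine. We may take $\mathbb Ef(Z)=0$. For a single asset of unit weight, $Q=f$ and $\sigma>0$.

**Condition (T1).** Let $\ell=\liminf f(x)/x\ge0$, and suppose that $\ell<\infty$. Fatou's lemma gives $\liminf\hat f(x)/x\ge\ell$, so
$$\liminf R(r)/r\ge\sqrt{\ell^2+\sigma^2}.$$
The lower bound in (2), with $\varepsilon\to0$, then gives $\ell\ge\sqrt{\ell^2+\sigma^2}$. This is impossible.

**Condition (T3).** Let $\kappa=\limsup x^{-2}\ln f(x)$. It is nonnegative by (T1), and finite because $\|f\|_2<\infty$. For $s>0$ and large $x$,
$$R(x)\ge\hat f(x)\ge f((1+s)x)\,\bar\Phi(sx)-\mathbb E|f(Z)| .$$
If $\kappa>0$, choose $s$ so small that $\kappa'=\kappa(1+s)^2-s^2/2>\kappa$. Then $\limsup x^{-2}\ln R(x)\ge\kappa'$. The lower bound in (2) gives $\kappa\ge\kappa'$, a contradiction.

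**Condition (T2).** Suppose that it fails, so that $f(x)\le C(1+x^2)$. Fix a long portfolio of four assets with $V_{ij}\ge0$. Let $\Lambda(\theta)=\ln\mathbb Ee^{\theta S}$, and let $\Psi(\theta)\ge0$ be the right side of (4). Both functions are finite and convex on some interval $[0,\theta_0)$.

*Step 1: $\Lambda=\Psi$ on $(0,\theta_0)$.* Let $Q_n,R_n$ refer to the sum of $n$ independent copies of the portfolio. Then
$$\mathbb Ee^{\theta Q_n(Z)}=e^{n\Lambda(\theta)},\qquad \sup_{s\ge0}[\theta R_n(s)-s^2/2]=n\Psi(\theta).$$
Below, $\varepsilon$ is small and the $O(1)$ terms do not depend on $n$.

Put $Z'=\max(Z,r_0)$. The upper bound in (2) gives
$$\theta Q_n(Z)\le\theta(1+\varepsilon)R_n((1+\varepsilon)Z')\le n\Psi((1+\varepsilon)^4\theta)+\frac{Z'^2}{2(1+\varepsilon)} .$$
Hence $n\Lambda(\theta)\le n\Psi((1+\varepsilon)^4\theta)+O(1)$.

In the other direction, Markov's inequality gives $\theta Q_n(r)+\ln\bar\Phi(r)\le n\Lambda(\theta)$. Take $r=\max(s/(1-\varepsilon),r_0)$ and use the lower bound in (2). Uniformly in $s\ge0$,
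$$\theta(1-\varepsilon)R_n(s)-\frac{s^2}{2(1-\varepsilon)^3}\le n\Lambda(\theta)+O(1).$$
Hence $n\Psi((1-\varepsilon)^4\theta)\le n\Lambda(\theta)+O(1)$. Divide by $n$, let $n\to\infty$, and then let $\varepsilon\to0$.

*Step 2: the fourth cumulant.* For small $\theta$, the quadratic upper bound on $m$ shows that the supremum over $h$ in (4) is attained, with $|h|^2=O(\theta)$. A maximizer solves $h=\theta\nabla m(h)$, and in particular
$$h_i=\theta\sum_jV_{ij}w_j\hat f'(h_j).$$
By the implicit function theorem, the maximizer $h(\theta)$ and the function $\Psi$ extend analytically across $0$. The coefficient of $\theta^p$ in $h_i(\theta)$ is a polynomial in $w$ and $V$, of degree at most $p$ in the entries of $V$. Since $\Psi'(\theta)=m(h(\theta))+\theta\sigma^2$, the derivative $\Psi^{(4)}(0)$ has degree at most three in those entries.

By Step 1, $\mathbb ES^4e^{\theta S}$ stays bounded as $\theta\downarrow0$. So $\mathbb ES^4<\infty$, and the fourth cumulant of $S$ equals $\Psi^{(4)}(0)$. Extract the coefficient of $w_1w_2w_3w_4$. We conclude that, for nonnegative correlations, the joint cumulant of $f(g_1),\dots,f(g_4)$ is a polynomial of degree at most three in the $V_{ij}$.

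*Step 3: a missing diagram.* Near $V=I$, the density of $(g_1,\dots,g_4)$ relative to the standard Gaussian law depends analytically on $V$, with values in $L^2$. Its Hermite expansion gives the diagram formula
$$\mathbb E\prod_{i=1}^4f(g_i)=\sum_{(n_{ij})}\ \prod_{i<j}\frac{V_{ij}^{n_{ij}}}{n_{ij}!}\ \prod_{i=1}^4\hat f^{(n_i)}(0),\qquad n_i=\sum_{j\ne i}n_{ij},$$
where the $n_{ij}=n_{ji}$ are nonnegative integers.

For $p\ge2$, consider the monomial $V_{12}^{p-1}V_{23}V_{34}^{p-1}V_{14}$. It does not occur in the products of covariances that are subtracted to form the cumulant. Its coefficient in the cumulant is therefore
$$\frac{\hat f^{(p)}(0)^4}{((p-1)!)^2}.$$
Its degree is $2p\ge4$, so Step 2 forces $\hat f^{(p)}(0)=0$. All Hermite coefficients of $f$ of order at least two thus vanish, and $f$ is affine. This contradiction proves (T2). ∎
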